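# Layer Growth and the Size of Formulations for the Stable Set Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pulleyblank and Shepherd gave a compact formulation for the stable set polytope of any graph in which the first two distance layers around each node have stability number at most two. We show that raising the bound on the second layer to three admits $n$-node claw-free graphs for which every linear or semidefinite formulation has size $2^{\Omega(n)}$. The best earlier bound that we know for claw-free graphs is $2^{\Omega(\sqrt n)}$. More generally, suppose that every $i$-th layer has stability number at most $f(i)$, where $f$ is nondecreasing, $f(1)=2$ and $f(2)\ge3$. We prove that the worst-case size of a smallest formulation, linear or semidefinite, is $2^{\Theta(w+\log n)}$, where
$$w=\min_{r\ge1}\Big(f(r)+\frac nr\log(1+f(r))\Big).$$
Thus such a class has compact formulations exactly when $f(i)=O(\log i)$. If instead $f(1)\ge3$, it has them exactly when $f$ is bounded.

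**Keywords:** *Stable set polytope, claw-free graph, extended formulation, semidefinite formulation, matching polytope.*

## 1 Introduction

Write $P(G)$ for the convex hull of the incidence vectors of the stable sets of a graph $G$. For a polytope $P$, let $\mathrm{xc}(P)$ be the least number of inequalities in a linear system whose solution set projects onto $P$. Let $\mathrm{sxc}(P)$ be the least $r$ such that $P$ is an affine image of an affine section of the cone of $r\times r$ positive semidefinite (psd) matrices. Then $\sqrt{\dim P}\le\mathrm{sxc}(P)\le\mathrm{xc}(P)$, and neither measure increases on passing to a face or a projection. A class of graphs has *compact formulations* if $\mathrm{xc}(P(G))$ is polynomially bounded in the number $n$ of nodes.

The *layer* $N_i(v)$ is the set of nodes at distance exactly $i$ from $v$, and $\alpha(X)$ is the largest size of a stable subset of $X$. Pulleyblank and Shepherd [18] represent stable sets as paths in a digraph whose nodes are the stable subsets of the layers around a root. This gives a formulation of size $n^{O(k)}$ when those layers have stability number at most $k$. They apply it to *distance claw-free* graphs, defined by $\alpha(N_1(v))\le2$ and $\alpha(N_2(v))\le2$ for all $v$, after proving that these conditions force $\alpha(N_i(v))\le2$ for all $i$. We ask how far the bounds on the layers can be relaxed.

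Fiorini et al. [8] showed that general graphs have no compact formulations. Rothvoss [20] proved an exponential bound for the perfect matching polytope of the complete graph, and a preprint of OpenAI [16] extends it to semidefinite formulations. Through line graphs, these results give $2^{\Omega(\sqrt n)}$ for claw-free graphs. Without the claw-free restriction, Göös, Jain and Watson [10] obtained $2^{\Omega(n/\log n)}$ for linear formulations. Pelleriti and Pokutta [17] recently obtained $2^{\Omega(n)}$ for both kinds, and they note that their method does not reach matchings. Lower bounds parameterized by the size of the stable set appear in [9].

We obtain $2^{\Omega(n)}$ for perfect matching polytopes of graphs of maximum degree three, and hence for claw-free graphs with $\alpha(N_2(v))\le3$. We also construct a formulation that matches our lower bounds, up to a constant factor in the exponent, for every nondecreasing bound on the layers of a claw-free graph. Finally, we decide which nondecreasing bounds give compact formulations when claws are allowed.

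Section 2 states the results. Section 3 develops the tool for the lower bounds, Section 4 constructs the hard graphs, and Section 5 gives the formulation.

## 2 Graphs of Restricted Layer Growth

Let $f:\{1,2,\dots\}\to\{1,2,\dots,\infty\}$ be nondecreasing. Let $\mathcal G_f$ be the class of graphs with $\alpha(N_i(v))\le f(i)$ for every node $v$ and every $i\ge1$. Thus $f=(2,\infty,\dots)$ gives the claw-free graphs and $f=(2,2,\infty,\dots)$ gives the distance claw-free graphs.

Let $\mathrm{xc}_f(n)$ and $\mathrm{sxc}_f(n)$ be the maxima of $\mathrm{xc}(P(G))$ and $\mathrm{sxc}(P(G))$ over the members of $\mathcal G_f$ with at most $n$ nodes. With logarithms to base two, set
$$w_f(n)=\min_{r\ge1}\Big(f(r)+\frac nr\log(1+f(r))\Big).$$
In the next two theorems $n\ge2$, and $c,C$ are positive constants independent of $f$ and $n$.

**Theorem 2.1** *If $f$ is nondecreasing, $f(1)=2$ and $f(2)\ge3$, then*
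$$2^{c\,w_f(n)}\,n^{c}\le\mathrm{sxc}_f(n)\le\mathrm{xc}_f(n)\le2^{C\,w_f(n)}\,n^{C}.$$

**Theorem 2.2** *If $f$ is nondecreasing and $f(1)\ge3$, then*
$$n^{c\min\{f(\lceil\sqrt n\,\rceil),\;n^{1/4}\}}\le\mathrm{sxc}_f(n)\le\mathrm{xc}_f(n)\le n^{Cf(n)}.$$

Here are some instances, all with $f$ nondecreasing and $f(2)\ge3$.

| $f(1)$ | Later layers | $\log\mathrm{xc}_f(n)$ and $\log\mathrm{sxc}_f(n)$ |
|---|---|---|
| 2 | $f(2)=3$, no further bound | $\Theta(n)$ |
| 2 | $f(i)=\Theta(i^a)$, $a>0$ | $\Theta\big((n\log n)^{a/(a+1)}\big)$ |
| 2 | $f(i)=\Theta(\log^b i)$, $b\ge1$ | $\Theta(\log^b n)$ |
| 3 | $f(i)=\Theta(\log^b i)$, $b>0$ | $\Theta(\log^{b+1}n)$ |

**Corollary 2.3** *For nondecreasing $f$, the class $\mathcal G_f$ has compact formulations if and only if one of the following holds:*

1. *$f(1)=1$;*
2. *$f(2)\le2$;*
3. *$f$ is bounded;*
4. *$f(1)=2$ and $f(i)=O(\log i)$.*

*In all other cases it has no semidefinite formulations of polynomial size either.*

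**Proof:** In the first case every component is a clique. The second and third are covered by [18]. The fourth follows from Theorem 2.1 and the second case, because $w_f(n)\le2f(n)$.

Suppose that none of the four holds. If $f(1)\ge3$, apply Theorem 2.2. Otherwise Theorem 2.1 applies, and polynomial size would give $w_f(n)=O(\log n)$. For $n=i^2$ with $i$ large, the minimizing $r$ would satisfy $n/r=O(\log n)$, so $r\ge i$. Then $f(i)\le f(r)=O(\log i)$, a contradiction. □

## 3 Parity Systems and Semidefinite Formulations

Lee, Raghavendra and Steurer [15] introduced the method of approximating a psd factorization by a sum of squares of low degree. The OpenAI preprint [16] follows this route with a parity functional of Grigoriev's type [12] on an expander, realized in matchings by cells of nodes. We adopt that plan here and in Section 4.1. We know [16] through its abstract and the account in [17], so details of our argument may overlap with it as well. Its stated result concerns complete graphs. We need one host graph of bounded degree, and also a version with growing gadgets, so we give a full proof.

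### 3.1 The Parity Functional

There is a constant $0<\eta\le1$ such that for each large even $k$ some cubic graph $H$ on $k$ nodes has $|\delta(W)|\ge\eta|W|$ whenever $|W|\le k/2$ [3]. Here $\delta(W)$ is the set of edges leaving $W$.

Fix a node $v_0$. Put $c_{v_0}=1$ and $c_v=-1$ for $v\ne v_0$, and write $c(W)=\prod_{v\in W}c_v$. Let $Z_v$ consist of the four sign vectors $(z_{v,e})_{e\ni v}$ with product $c_v$. On $Z=\prod_vZ_v$ define
$$s(z)=\sum_{e=uv\in E(H)}\frac{1-z_{u,e}z_{v,e}}2-1 .$$
The product of all the signs is $c(V(H))=-1$. So some edge has unequal signs, and $s\ge0$.

A *selection* is a set $A$ of half-edges $(v,e)$ with at most one at each node. Put $z^A=\prod_{(v,e)\in A}z_{v,e}$. These $4^k$ functions form an orthonormal basis for the functions on $Z$, and the product of two of them is a basis function up to sign. Set $d=\lfloor\eta k/10\rfloor$.

**Proposition 3.1 (after Grigoriev [12])** *There is a linear functional $\Phi$ on the functions on $Z$ such that $\Phi(s)=-1$, $|\Phi(z^A)|\le1$ for every selection $A$, and the matrix $\big(\Phi(z^Az^{A'})\big)_{|A|,|A'|\le d}$ is psd.*

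**Proof:** Let $\pi(A)$ be the set of edges with exactly one half in $A$. Put $\Phi(z^A)=c(W)$ if $\pi(A)=\delta(W)$ for some $W$ with $|W|<k/2$, and $\Phi(z^A)=0$ otherwise. Such a $W$ is unique because $H$ is connected. We have $\Phi(1)=\Phi(z_{u,e}z_{v,e})=1$, so $\Phi(s)=-1$.

Call selections $A,A'$ of size at most $d$ *equivalent* if $\pi(A)\triangle\pi(A')$ is a cut, possibly empty. Fix a member $A_0$ of each equivalence class. For each $A$ in that class, expansion gives a set $W_A$ with
$$\pi(A)\triangle\pi(A_0)=\delta(W_A),\qquad |W_A|\le2d/\eta .$$

Let $T$ be the set of nodes at which $A\triangle A'$ has two half-edges, so that $|T|\le d$. Replacing each such pair by the third half-edge gives $z^Az^{A'}=c(T)z^{A''}$, where
$$\pi(A'')=\pi(A)\triangle\pi(A')\triangle\delta(T).$$
If $A$ and $A'$ are not equivalent, this is not a cut and $\Phi(z^Az^{A'})=0$. If they are equivalent, it is the cut of $W_A\triangle W_{A'}\triangle T$. By expansion, one of $W_A\triangle W_{A'}$ and its complement has at most $2d/\eta\le k/5$ nodes. It must be the former, which has at most $2k/5$ nodes. Hence $|W_A\triangle W_{A'}\triangle T|<k/2$ and
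$$\Phi(z^Az^{A'})=c(W_A)\,c(W_{A'}).$$
The matrix is therefore a direct sum of psd matrices of rank one. □

### 3.2 Smooth Square Roots

All finite sets carry the uniform distribution, and $\|g\|^2=\mathbf E\,g^2$. For each node $v$ of $H$ let $Y_v$ and $\Omega_v$ be finite sets. For each $\zeta\in Z_v$ let $K_{v,\zeta}$ be a linear map with nonnegative entries, taking functions on $Y_v$ to functions on $\Omega_v$. Assume that for some $0<\varepsilon\le1$,
$$\|K_{v,\zeta}\,g-\mathbf E g\|\le\varepsilon\|g\|\quad\text{for all }v,\zeta,g. \tag{1}$$
Put $Y=\prod Y_v$, $\Omega=\prod\Omega_v$ and $K_z=\bigotimes_vK_{v,z_v}$. These maps act entrywise on matrix-valued functions and preserve positive semidefiniteness.

For a matrix $W$ let $\|W\|_4=\|WW^T\|_F^{1/2}$ be its Schatten 4-norm. For a matrix-valued function put $\nu(W)=(\mathbf E\|W\|_4^4)^{1/4}$. This is a norm, and deleting rows does not increase it.

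We use a known inequality of Powers–Størmer type. For psd matrices $R$ and $R'$,
$$\|R-R'\|_4^4\le\|R^2-R'^2\|_F^2. \tag{2}$$
To see this, let $u$ be a unit eigenvector of $R-R'$ with eigenvalue $\mu$. Then $u^T(R^2-R'^2)u=\mu\,u^T(R+R')u$, which has absolute value at least $\mu^2$. Square and sum over an orthonormal eigenbasis.

**Proposition 3.2** *Assume (1), and let $B$ map $Y$ to psd matrices of order $r$. There are matrix-valued functions $V_A$ on $\Omega$ such that $V(\omega,z)=\sum_Az^AV_A(\omega)$ satisfies*
$$V(\omega,z)V(\omega,z)^T=(K_zB)(\omega),\qquad \nu(V_A)\le5^k\varepsilon^{|A|/2}\,\nu(B^{1/2}).$$

**Proof:** Number the nodes $1,\dots,k$. We construct matrices $W_i$ that depend on $\omega_1,\dots,\omega_i,y_{i+1},\dots,y_k$ and have one block of $r$ rows for each selection $A$ on the first $i$ nodes. Let $L_i(z)$ be the row of blocks $\varepsilon^{|A|/2}z^AI_r$. We maintain
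$$L_iW_iW_i^TL_i^T=(K_{1,z_1}\otimes\dots\otimes K_{i,z_i}\otimes\mathrm{id})B,\qquad\nu(W_i)\le5^i\nu(B^{1/2}). \tag{3}$$
Start with $W_0=B^{1/2}$.

Given $W_i$, put $v=i+1$ and $Q=W_iW_i^T$. Take the psd square roots
$$R_\zeta=(K_{v,\zeta}Q)^{1/2}\quad(\zeta\in Z_v),\qquad\bar R=(\mathbf E_{y_v}Q)^{1/2}.$$
Jensen's inequality gives $\nu(\bar R)\le\nu(W_i)$. By (2), and by (1) applied to each entry of $Q$,
$$\nu(R_\zeta-\bar R)^4\le\mathbf E\|K_{v,\zeta}Q-\mathbf E_{y_v}Q\|_F^2\le\varepsilon^2\,\mathbf E\|Q\|_F^2=\varepsilon^2\nu(W_i)^4 .$$

Expand $R_\zeta=\hat R_0+\sum_{e\ni v}\zeta_e\hat R_e$. Then $\hat R_0=\mathbf E_\zeta R_\zeta$ and $\hat R_e=\mathbf E_\zeta\,\zeta_e(R_\zeta-\bar R)$, so
$$\nu(\hat R_0)\le2\nu(W_i),\qquad\nu(\hat R_e)\le\sqrt\varepsilon\,\nu(W_i).$$
Form $W_{i+1}$ by stacking $\hat R_0$ and the three matrices $\hat R_e/\sqrt\varepsilon$. The triangle inequality gives $\nu(W_{i+1})\le5\nu(W_i)$. Also $L_{i+1}W_{i+1}=L_iR_{z_v}$, which gives the identity in (3).

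Finally let $V_A$ be $\varepsilon^{|A|/2}$ times block $A$ of $W_k$. □

**Theorem 3.3** *Assume (1). Let $P$ be a polytope with points $x^\omega\in P$ for $\omega\in\Omega$, and let $\lambda_y$, $y\in Y$, be affine functions that are nonnegative on $P$. Suppose that $M_\omega(y)=\lambda_y(x^\omega)$ is at most $\Delta$, and that*
$$(K_zM_\omega)(\omega)=s(z)\quad\text{for all }\omega,z. \tag{4}$$
*Then $(\mathrm{sxc}(P)+1)^2\,\Delta\ge400^{-k}\varepsilon^{-\eta k/20}$.*

**Proof:** Put $r=\mathrm{sxc}(P)+1$. By the factorization theorem [11] there are psd matrices of order $r$ with $M_\omega(y)=\mathrm{tr}(F(\omega)B(y))$. Briët, Dadush and Pokutta [4] show that, for a matrix with entries in $[0,\Delta]$, such factors can be chosen with all eigenvalues at most $\sqrt{r\Delta}$. Their Frobenius norms are then at most $r\sqrt\Delta$.

Apply Proposition 3.2 and put $h_A(\omega)=F(\omega)^{1/2}V_A(\omega)$. With the inner product $\langle h,h'\rangle=\mathbf E_\omega\mathrm{tr}(h^Th')$, equation (4) gives
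$$s(z)=\sum_{A,A'}\langle h_A,h_{A'}\rangle\,z^Az^{A'} .$$
Moreover,
$$\langle h_A,h_A\rangle=\mathbf E\,\mathrm{tr}(FV_AV_A^T)\le r\sqrt\Delta\;\nu(V_A)^2\le r^2\Delta\,25^k\varepsilon^{|A|}.$$

Now apply $\Phi$ to the expansion of $s$. The terms with $|A|,|A'|\le d$ have a nonnegative sum, by Proposition 3.1. There are at most $16^k$ other terms. Each has $|A|+|A'|>\eta k/10$, and so has absolute value at most $r^2\Delta\,25^k\varepsilon^{\eta k/20}$. Since $\Phi(s)=-1$, the result follows. □

## 4 Hard Graphs

### 4.1 Matchings in Graphs of Degree Three

**Theorem 4.1** *There is a constant $\gamma>0$ such that for all large $m$ some graph of maximum degree three with at most $m$ edges has a perfect matching polytope $P$ with $\mathrm{sxc}(P)\ge2^{\gamma m}$.*

**Proof:** Let $t$ be a large odd constant and $q=t^2$. Replace each node $v$ of $H$ by a *cell* $C_v$ consisting of $t$ numbered *units* of $q$ nodes each. Join two nodes if their cells are equal or adjacent. The resulting graph $\Gamma$ has $O(k)$ edges. We apply Theorem 3.3 to its perfect matching polytope.

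*The matchings.* A member of $\Omega_v$ consists of:

- one *active* unit;
- three distinct *ports* in that unit, one for each edge of $H$ at $v$;
- a perfect matching of the other $q-3$ nodes of that unit;
- for each pair of inactive units, a perfect matching between the two, where the $t-1$ inactive units are paired off in numerical order.

Call these matching edges *inner*. For $\omega\in\Omega$, take all inner edges and, for each edge of $H$, the edge joining its two ports. This is a perfect matching of $\Gamma$. Let $x^\omega$ be its incidence vector.

*The inequalities.* Let $Y_v$ consist of the subsets of $C_v$ with exactly three nodes in each unit. For $y\in Y$ put
$$U(y)=(C_{v_0}\setminus y_{v_0})\cup\bigcup_{v\ne v_0}y_v .$$
Its size $t(q-3)+3t(k-1)$ is odd. Hence $\lambda_y(x)=x(\delta(U(y)))-1$ is nonnegative on the perfect matching polytope. We may take $\Delta=tqk$.

*The maps.* For $\zeta\in Z_v$, call $y_v$ *compatible* with $\omega_v$ if it splits no inner edge and the ports that it places in $U(y)$ are exactly those with $\zeta_e=-1$. By the choice of $c_v$, this asks for one or three specified ports to lie in $y_v$, so compatible sets exist. Let $(K_{v,\zeta}g)(\omega_v)$ be the average of $g$ over them. If every $y_v$ is compatible, then the only matching edges leaving $U(y)$ join ports with unequal signs. This gives (4).

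*Verification of (1).* Fix $v$ and $\zeta$ and drop them from the notation. Choose $\omega$ uniformly, and then two compatible sets $y,y'$ independently. Permutations within units act transitively on the possible sets $y$. So $y$ is uniform, even given the active unit $a$. Since $K$ fixes constants, we may assume $\mathbf Eg=0$. We must bound
$$\|Kg\|^2=\mathbf E\,g(y)g(y').$$

Let $y''$ agree with $y'$ on unit $a$ and consist of fresh independent uniform triples on the other units. Condition on $y$ and $a$, and consider a pair of inactive units.

With probability at least $1-9/q$, the triple of $y'$ in the first unit is disjoint from $y$. Given this event, the two triples of $y'$ are uniform among all pairs of triples disjoint from $y$. The two triples of $y''$ are disjoint from $y$ with probability at least $1-18/q$, and then have that same distribution. The pairs of units and the active unit are independent of one another. So, given $y$, the laws of $y'$ and $y''$ are within total variation distance $9t/q$.

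The transition matrices of $y\mapsto y'$ and $y\mapsto y''$ are both symmetric. Their difference has absolute row sums at most $18t/q$, and hence operator norm at most $18t/q$.

Let $g_a$ be the conditional expectation of $g$ given the triple in unit $a$. The functions $g_a$ are projections of $g$ onto mutually orthogonal subspaces, so $\sum_a\|g_a\|^2\le\|g\|^2$. By Cauchy–Schwarz,
$$\mathbf E[g(y)g(y'')\mid a]=\mathbf E[g_a(y)g_a(y')\mid a]\le\|g_a\|^2 .$$
Therefore $\|Kg\|^2\le(1/t+18t/q)\|g\|^2$, and (1) holds with $\varepsilon^2=19/t$.

Fix $t$ so that $\varepsilon^{\eta/20}\le1/3200$. Theorem 3.3 gives $(\mathrm{sxc}+1)^2\,tqk\ge8^k$ for $\Gamma$. Thus $\mathrm{sxc}\ge2^k$ for large $k$.

*Reducing the degree.* Replace a node of degree above three by a path $u'u^*u''$, attaching two of its edges to $u'$ and the rest to $u''$. The perfect matchings of the new graph restrict to exactly the perfect matchings of the old one. Repeating this gives a graph of maximum degree three with $O(k)$ edges whose perfect matching polytope projects onto that of $\Gamma$. □

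### 4.2 Stretching the Edges

**Proof of the lower bound in Theorem 2.1:** Put $w=w_f(n)$. Taking $r=1$ shows that $w\le4n$. The edgeless graph gives $\mathrm{sxc}_f(n)\ge\sqrt n$. So it suffices to prove a bound $2^{\Omega(w)}$ when $w$ exceeds an absolute constant.

Let $m=\lfloor w/24\rfloor$, and let $\ell$ be the least odd integer with $\ell\ge16n/w$. Then $\ell\le24n/w$ and $m\ell\le n$. Replace each edge of the graph from Theorem 4.1 by a path of length $\ell$, and let $G$ be the line graph of the result.

The perfect matching polytope of the subdivided graph is a face of $P(G)$. Since $\ell$ is odd, it projects onto the original perfect matching polytope. Hence $\mathrm{sxc}(P(G))\ge2^{\gamma m}$. It remains to check that $G\in\mathcal G_f$.

Line graphs are claw-free, so let $i\ge2$ and fix an edge $e$ of the subdivided graph. Each member of $N_i(e)$ ends a non-backtracking walk that leaves $e$ in one of two directions and passes through $i$ nodes. Such a walk has a choice only at original nodes, where it has at most two continuations. Thus $|N_i(e)|\le2\cdot2^{\lceil i/\ell\rceil}$. If $2i\le\ell$, only one direction can reach an original node, and $|N_i(e)|\le3$. Together these give
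$$|N_i(e)|\le\max\{3,16^{i/\ell}\}. \tag{5}$$

The edges other than $e$ form at most $m+1$ paths whose interior nodes have degree two. Along each path, the distance from $e$ takes any value at most twice. So
$$|N_i(e)|\le2m+2\le w/2. \tag{6}$$

By the definition of $w$, either $f(i)\ge w/2$ or $(n/i)\log(1+f(i))\ge w/2$. In the first case (6) suffices. In the second,
$$f(i)^2\ge1+f(i)\ge2^{wi/(2n)},$$
so $f(i)\ge16^{i/\ell}$. As $f(i)\ge3$, (5) suffices. □

### 4.3 Graphs with Claws

A stretched edge in Section 4.2 carries one bit. Once claws are allowed, a power of a path can carry one of polynomially many values. For algorithms, a related contrast between claw-free and $K_{1,4}$-free graphs appears in [13].

**Proof of Theorem 2.2:** The upper bound is the formulation of [18]. For the lower bound put $\mu=\min\{f(\lceil\sqrt n\,\rceil),n^{1/4}\}$. Since $\mathrm{sxc}_f(n)\ge\sqrt n$, we may assume that $\mu$ is large. Let $k$ be the largest even integer with $55k\le\mu$, and set
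$$b=\lfloor n^{1/20}\rfloor,\qquad D=b^4,\qquad p=2D+2,\qquad \ell=4\lceil\sqrt n\,\rceil .$$

*The graph.* For each node $v$ of $H$ take a tree with a centre and three *legs*, one for each edge at $v$. Each leg has nodes at depths $1,\dots,\ell p$. Join two nodes of the tree if their distance in it is less than $p$. The deepest $p$ nodes of a leg form a clique, its *tip*. Call one leg the *trunk*.

A *state* of $v$ assigns a value in $\{1,\dots,b\}$ to $v$ and to each of its three neighbours. Number the states $2,\dots,D+1$. State $j$ is represented by the trunk nodes of depth $j$ modulo $p$, together with the nodes of the other legs of depth $-j$ modulo $p$. This set is stable, since $2(p-j)\ge p$. It has one node in each tip, and that node is never the shallowest node of the tip.

For each edge $uv$ of $H$, join its two tips completely, except for pairs of nodes representing states that agree on the values of both $u$ and $v$. The resulting graph $G$ has $k(3\ell p+1)=O(n^{19/20})$ nodes, which is at most $n$.

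*The size of a formulation.* Set to zero the variables of trunk nodes that represent no state. In each tree, consider the two paths formed by the trunk, the centre and one other leg. On these paths, make tight the clique inequality of every $p$ consecutive nodes.

A stable set in the resulting face is periodic along these paths, so it represents one state in each tree. The edges between tips force the states to be consistent. Hence the vertices $x^\omega$ of the face correspond to the assignments $\omega\in\{1,\dots,b\}^{V(H)}$. Any function of $(\omega_u,\omega_v)$, for an edge $uv$, is a linear function of $x^\omega$.

Let $\Omega_v=\{1,\dots,b\}$, and let $Y_v$ consist of all maps from $\Omega_v$ to $Z_v$. For each $y$, the number $s\big((y_v(\omega_v))_v\big)$ lies in $[0,2k]$ and is an affine function $\lambda_y$ of $x^\omega$. Put
$$(K_{v,\zeta}\,g)(j)=\mathbf E[g\mid y_v(j)=\zeta].$$
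Then (4) holds.

Suppose $\mathbf Eg=0$, and let $g_j$ be the conditional expectation of $g$ given $y_v(j)$. The $g_j$ are projections of $g$ onto mutually orthogonal subspaces, so
$$\|K_{v,\zeta}\,g\|^2\le\frac1b\sum_j4\|g_j\|^2\le\frac4b\|g\|^2 .$$
Theorem 3.3, with $\varepsilon=2/\sqrt b$, gives $\mathrm{sxc}(P(G))\ge b^{\Omega(k)}=n^{\Omega(\mu)}$.

*Near layers.* Fix a node $u$ and let $i\le\ell/4$. We cover $N_i(u)$ by three cliques.

If $u$ has depth at most $\ell p/2$, no tip is within distance $i$. Its tree is the union of three paths starting at $u$. Each of them meets $N_i(u)$ in at most $p-1$ consecutive nodes, which form a clique.

Otherwise, the nodes within distance $i$ lie in the leg $\Lambda$ of $u$ and in the leg $\Lambda'$ joined to it. Let $a$ be the distance from $u$ to the tip of $\Lambda$. The shallowest node of the tip of $\Lambda'$ is at distance $a+1$. The layer $N_i(u)$ meets each of the following four sets in a clique:

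- the part of $\Lambda$ shallower than $u$;
- the part of $\Lambda$ deeper than $u$;
- the tip of $\Lambda'$;
- the rest of $\Lambda'$.

It misses the second if $i\ge a+2$, and the fourth if $i\le a+1$. So three cliques suffice.

*Far layers.* Consider a shortest path from $u$ to a node $u'\in N_i(u)$ in some leg. Its final segment inside that leg starts in a clique $J$, which is $\{u\}$, the tip, or the set of the $p$ shallowest nodes. The distance from $J$ to $u'$ within the leg is then $i-\mathrm{dist}(u,J)-j$ for some $j\in\{0,1,2\}$. Each choice of $J$ and $j$ confines $u'$ to two cliques.

Counting $18$ cliques for each of the $3k$ legs, and the $k$ centres, gives $\alpha(N_i(u))\le55k$. For $i>\ell/4$ this is at most $f(i)$. Hence $G\in\mathcal G_f$. □

## 5 The Extended Formulation

We now prove the upper bound in Theorem 2.1. Let $G\in\mathcal G_f$ have at most $n$ nodes, and put $w=w_f(n)$. Components can be treated separately, so assume that $G$ is connected.

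### 5.1 Hitting Connected Sets

Two sets of nodes *touch* if they intersect or are joined by an edge. The next proof uses ball growing, as in [1]. Related bounds for graphs whose balls have few nodes appear in [5, 14].

**Proposition 5.1** *For any family of connected, pairwise touching sets of nodes of $G$, some set $X$ with $\alpha(X)\le2w$ meets every member.*

**Proof:** Let $r$ attain the minimum defining $w$, and put $\theta=2\log(1+f(r))/r$. Then $2w=\theta n+2f(r)$. If $\theta>2$, take $X=V(G)$. Assume that $\theta\le2$.

Let $T$ be any set of nodes and let $v\in T$. Put $a_i=\alpha(N_i(v)\cap T)$ and $\sigma_i=a_0+\dots+a_{i-1}$. We claim that $a_i\le\theta\sigma_i$ for some $1\le i\le r$.

Otherwise each such $a_i$ is a positive integer exceeding $\theta\sigma_i$, and so $a_i\ge(1+\theta\sigma_i)/2$. This gives $1+\theta\sigma_{i+1}\ge(1+\theta/2)(1+\theta\sigma_i)$. Since $\sigma_1=1$,
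$$1+f(r)\ge1+a_r>1+\theta\sigma_r\ge(1+\theta/2)^r\ge2^{\theta r/2}=1+f(r),$$
a contradiction.

Start with $T=V(G)$ and $X_0=\emptyset$. Choose $v\in T$ and an index $i$ as in the claim. Call the nodes of $T$ at distance less than $i$ from $v$ a *piece*. Add $N_i(v)\cap T$ to $X_0$, delete both sets from $T$, and repeat until $T$ is empty. No edge joins two pieces. Each piece has at least $\sigma_i$ nodes, so $\alpha(X_0)\le\theta n$.

The members of the family that miss $X_0$ all lie in one piece, say the one grown from $v$. The distances from $v$ to the nodes of such a member form an interval of integers below $r$. Any two of these intervals intersect or are adjacent. If $j$ is the largest left endpoint, every interval contains $j-1$ or $j$. Adding those two layers to $X_0$ gives the required set. □

### 5.2 Strips

A *strip* is a graph with one or two designated nonempty cliques, its *ends*. To form a *composition* of disjoint strips, partition all their ends into classes and turn the union of each class into a clique. We call the classes, and their cliques, *junctions*. A connected strip is *distance simplicial* if, for each end, the nodes at any given distance from that end form a clique. A *net* is a triangle with a pendant edge at each of its nodes.

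**Theorem 5.2 (Faenza, Oriolo, Stauffer [7])** *A connected claw-free graph has stability number at most three, or has no induced net, or is a composition of strips each of which is distance simplicial or has stability number at most three.*

In the first case there are $O(n^3)$ stable sets. In the second the graph is distance claw-free [18, Theorem 2.1]. Both have formulations of size $n^{O(1)}$, so assume that $G$ is a composition of strips $G_e$.

Each $P(G_e)$ has a formulation of size $n^{O(1)}$. For a distance simplicial strip, apply the path formulation of [18] to the layers around an end. After splitting strips into their components, we may assume that all are connected.

Call a strip *proper* if it has ends in two different junctions. Let $R$ be the graph on the junctions in which two are adjacent when a proper strip has an end in each.

**Proposition 5.3** *The treewidth of $R$ is at most $16w$.*

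**Proof:** We use a standard criterion (see [19]). A graph has treewidth at most $4s$ if, for every node set $Q$, one can delete at most $s$ nodes so that each remaining component contains at most $|Q|/2$ nodes of $Q$.

Suppose that this fails in $R$ for $s=\lfloor4w\rfloor$ and some $Q$. Then $|Q|\ge2$. For each set $Z$ of at most $s$ junctions, let $C_Z$ be the component of $R-Z$ containing more than half of $Q$. Let $T_Z$ be the union of the proper strips with both ends in $C_Z$. It is nonempty and connected in $G$. Any two components $C_Z,C_{Z'}$ share a junction, so $T_Z$ and $T_{Z'}$ touch. By Proposition 5.1, some $X$ with $\alpha(X)\le2w$ meets every $T_Z$.

Choose a maximal family of proper strips that meet $X$ and pairwise share no junction. No edge joins two of them, so there are at most $2w$. Let $Z$ be the set of their junctions, so that $|Z|\le s$. By maximality, every proper strip meeting $X$ has an end in $Z$. Thus $X$ misses $T_Z$, a contradiction. □

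### 5.3 The Linear System

Faenza, Oriolo and Stauffer [6] used strip compositions to build formulations, not compact in general, for claw-free graphs. We also describe each strip separately, but coordinate the strips along a tree decomposition of $R$.

**Proof of the upper bound in Theorem 2.1:** Let $\tau$ be a set of junctions of a strip $G_e$. Let $P_{e,\tau}$ be the convex hull of the stable sets of $G$ that lie in $G_e$ and meet exactly the junctions in $\tau$.

Fixing the intersection of a stable set with the ends defines a face of $P(G_e)$. So $P_{e,\tau}$ is the convex hull of at most $(n+1)^2$ such faces. By Balas's formulation for the convex hull of a union of polytopes [2], it has a formulation of size $n^{O(1)}$.

Take a rooted tree decomposition of $R$ of width at most $16w$, with $O(n)$ bags and at most two children per bag. Arrange that the leaves correspond to the strips, each leaf bag consisting of the junctions of its strip. A *labelling* assigns a subset to each bag, subject to these rules:

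- the label $\tau$ of leaf $e$ has $P_{e,\tau}\ne\emptyset$;
- the labels of two siblings are disjoint;
- the label of an internal bag is the union of its children's labels, intersected with that bag.

A stable set of $G$ gives a labelling: label each bag by those of its junctions that the set meets within the strips below it.

Conversely, no junction occurs in two leaf labels of a labelling. If one did, it would occur in the labels of both children of their least common ancestor. So any choice of a vertex of $P_{e,\tau}$ for each leaf $e$, where $\tau$ is its label, gives a stable set of $G$.

For each internal bag, introduce a probability distribution on the permitted choices of labels for its children. This uses at most $4^{16w+1}$ nonnegative variables. Require that the distribution it induces on the bag's own label equal the corresponding marginal at the parent. Sampling from the root downwards shows that any solution consists of the marginals of a distribution on labellings.

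Let $\mu_{e,\tau}$ be the resulting probability that leaf $e$ has label $\tau$. Require
$$x|_{V(G_e)}\in\sum_{\tau:\,P_{e,\tau}\ne\emptyset}\mu_{e,\tau}\,P_{e,\tau}\qquad\text{for every strip }G_e .$$
These constraints are linear after homogenizing the formulations of the polytopes $P_{e,\tau}$.

Every stable set of $G$ gives a solution. Conversely, given a solution, sample a labelling and then a suitable random vertex of $P_{e,\tau}$ at each leaf. This expresses $x$ as the mean of a random stable set of $G$. The system therefore projects onto $P(G)$, and its size is $2^{O(w)}n^{O(1)}$. □
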